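\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Horizon-Free Learning of a Bounded Cost-to-Go\\ by an Event-Driven Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-driven critic learns from every sample, so a long uneventful stretch of data can erase what it learned in a short transient. We show that suitable learning events remove this dependence on the horizon. An unknown nonlinear stochastic system is run under a fixed actor, in independent trials that terminate and have bounded total cost. The critic has a fixed bounded hidden layer, and some bounded output weights reproduce the cost-to-go within $\epsilon$. We measure the root mean square of the \emph{largest} prediction error along a trial. Our critic learns only when the accumulated Bellman error crosses a threshold. With the threshold tuned to $\epsilon$ and to the number $K$ of trials, its error is $O(K^{-1/4}+\sqrt\epsilon)$ up to a logarithm, plus twice the size of the largest single step of the cost and the hidden layer. The constants and the bound on the number of events involve neither the trial length nor any dimension, and the exponent $1/4$ is optimal. For steps of arbitrary size, a variant is still horizon-free, with a logarithmic rate. We prove that no such guarantee is possible for critics that are affine in the costs, or that use a bounded number of samples selected from the states alone. If the approximation assumption holds for each policy evaluated, the critic also yields a nearly optimal stopping rule.
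\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{learner} is time-driven if every sampling instant contributes to its parameter updates. Its attention to a part of the state space is then proportional to the time spent there. In feedback control this is a poor allocation. The transients that matter are short, and the system spends most of its time near an equilibrium, where the data consist largely of noise. New data can overwrite old knowledge in a neural network \cite{McCloskey}, so a longer run can produce a worse critic.

Zhao, Si and Sun \cite{Zhao} raised this problem for direct heuristic dynamic programming (dHDP) \cite{Si}, after parameter drift had been seen in applications. They asked for a method that learns from significant events only and loses little accuracy by doing so. Their event-driven dHDP is triggered by the state, which they preferred to value-based conditions such as that of \cite{Luo}. Their analysis concerns ultimate boundedness, with bounds that do not tend to zero as the approximation improves. In control, level-crossing sampling is known to outperform periodic sampling for simple systems \cite{Astrom}. The corresponding question for learning is what events can achieve that a clock cannot, and which events achieve it.

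The theory of temporal-difference (TD) learning \cite{Sutton} shows where the difficulty lies. The classical error bound multiplies the best approximation error by a factor that grows with the effective horizon \cite{TVR97}. Such a factor can be unavoidable with independently sampled transitions \cite{MPW}. Recent finite-time results, for example \cite{Lee}, describe convergence to the same fixed point. Better factors are available under mixing \cite{Duan} or ellipticity \cite{MouZhu}, and regression on complete returns has factor one. All these results concern errors averaged over time, to which a short transient contributes almost nothing. Passing from least squares to uniform accuracy with $d$ features generally costs a factor $\sqrt d$ \cite{Lattimore}. Horizon-free regret bounds are known for tabular and linear Markov decision processes \cite{ZJD,ZLCD}, but they rely on a transition model of small dimension.

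Bootstrapping between irregular instants is also familiar. It appears in semi-Markov TD learning \cite{Bradtke}, in the compression of predictable stretches of a trajectory \cite{Ramesh}, and in event-group TD learning \cite{Yeganeh}. To our knowledge, no earlier work bounds the largest error along a stochastic trajectory independently of both the horizon and the dimension.

We obtain such bounds for a fixed actor and independent terminating trials with bounded total cost. The critic has a fixed bounded hidden layer and bounded ideal weights, with approximation error $\epsilon$. The contributions are as follows.

\begin{itemize}
\item We give a critic whose largest error along a trial is of order $K^{-1/4}+\sqrt{\sigma\epsilon}+\epsilon$, up to a logarithm and an additive term for the size of a single step (Theorem 1). Here $\sigma$ is the standard deviation of the total cost given the initial state. In the worst case, with exact approximation and fast sampling, learning a whole trajectory of values is thus about as easy as learning its first value.
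\item With one more term in the update, the error tends to zero as $K\to\infty$ and $\epsilon\to0$, uniformly over all systems in the setting and with no condition on the steps (Theorem 2). The rate is then logarithmic.
\item We prove that a bounded number of state-triggered samples cannot achieve this. Neither can any critic that is affine in the costs, which includes time-driven TD learning and the critic of \cite{Zhao} under a fixed actor (Theorem 3).
\item We turn the critic into a nearly optimal rule for timing an intervention that ends the trial. This needs the approximation assumption for each rule evaluated (Theorem 4).
\end{itemize}

The proofs use several known tools. These are the martingale view of policy evaluation \cite{Jia}, level-crossing partitions \cite{Karandikar}, the link between TD updates and squared error increments \cite{Ollivier,LiuOl}, and the dyadic argument of Rademacher and Menshov. The main new observation is that the unknown prediction error is an \emph{observed} process minus a martingale. The level crossings of the observed process therefore determine where learning is needed.

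\section{Problem Formulation}

Consider a nonlinear discrete-time system
\begin{equation}
x(k+1)=f(x(k),u(k),v(k)),
\end{equation}
where $f$ and the law of the disturbance $v$ are unknown. The input comes from a fixed causal actor, which may contain a zero-order hold. The system is run in independent, identically distributed trials. Let $\F_k$ be the history of a trial at time $k$. The trial ends at a stopping time $T$. The costs $r(0),\dots,r(T)$ may have either sign, and $r(k)$ is known by time $k+1$. Put
\[
C(k)=\sum_{i<k}r(i),\qquad G=C(T+1).
\]

\textbf{Assumption 1}: Almost surely, $T<\infty$ and $|G|\le1$.

No bound on $T$ or on its moments is assumed. The undiscounted cost-to-go is
\begin{equation}
V(k)=M(k)-C(k),\qquad M(k)=\E[G\mid\F_k].
\end{equation}
The critic predicts it by $w^\top\phi(k)$, where the hidden layer output $\phi(k)\in\mathbb R^d$ is $\F_k$-measurable. As in \cite{Zhao}, only the output weights $w$ are learned. We set $\phi(T+1)=0$.

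\textbf{Assumption 2}: There is a vector $w^*$ with $\|w^*\|\le1$ such that, almost surely, for all $k\le T$,
\[
\|\phi(k)\|\le1,\qquad |w^{*\top}\phi(k)-V(k)|\le\epsilon .
\]

Other known bounds on $G$, $\phi$ and $w^*$ reduce to these by scaling. We measure the quality of $w$ on a fresh trial by
\begin{equation}
\Err(w)=\Big(\E\max_{0\le k\le T}|w^\top\phi(k)-V(k)|^2\Big)^{1/2}.
\end{equation}
The maximum is inside the expectation, so even a brief transient counts in full. Two further quantities enter the bounds. The first is $\sigma^2=\E(G-M(0))^2\le1$. The second is $\bar\rho=(\E\rho^2)^{1/2}$, where
\begin{equation}
\rho=\max_{0\le k<T}\big(|r(k)|+\|\phi(k+1)-\phi(k)\|\big)
\end{equation}
and $\rho=0$ if $T=0$. This is the size of the largest single step, excluding the terminal one. It is small when a process with continuous paths is sampled fast.

We now define the learning rule. Its only parameter is a threshold $b\in(0,1/8]$. Let $m=\lceil2\log_2(1/b)\rceil$, let $n$ be the smallest power of two with $n\ge1+24m/b^2$, and put
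\begin{equation}
L=1+\log_2 n,\qquad \alpha=\frac1{144\,n}.
\end{equation}
Thus $m$ and $L$ are of order $\log(1/b)$, and $n$ is of order $L/b^2$.

During a trial the weights $w$ are held, and we monitor the forecast of the total cost,
\begin{equation}
D(k)=C(k)+w^\top\phi(k).
\end{equation}
Its increment is the usual one-step Bellman error, and $D(T+1)=G$. The event instants start at $\tau_0=0$. For $j\le n-2$ and $\tau_j<T$, let
\begin{equation}\label{trigger}
\tau_{j+1}=\min\{k>\tau_j:\ k=T\ \text{or}\ |D(k)-D(\tau_j)|\ge b\}.
\end{equation}
If $\tau_j\ge T$ or $j=n-1$, let $\tau_{j+1}=T+1$. All of $\tau_0,\dots,\tau_n$ are stopping times. The number of events is $N=\#\{j:\tau_j\le T\}\le n$.

The Bellman error between two events is credited to $L$ held copies of the hidden layer. Copy $l$ is refreshed at every $2^l$-th event:
\begin{gather}
\delta_j=D(\tau_{j+1})-D(\tau_j),\qquad
z_j=\sum_{l=0}^{L-1}\phi\big(\tau_{2^l\lfloor j/2^l\rfloor}\big),\notag\\
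g=\sum_{j=0}^{n-1}\delta_jz_j. \label{g}
\end{gather}
The vector $g$ is accumulated at the events and applied when the trial ends. With $t$ indexing the trials and $\Pi$ the projection onto the unit ball,
\begin{equation}\label{update}
w_1=0,\quad w_{t+1}=\Pi(w_t+\alpha g_t),\quad \bar w=\frac1K\sum_{t=1}^Kw_t .
\end{equation}
The method uses no model and stores $O(L)$ vectors. Between events it evaluates one inner product per step. It credits an error to earlier features, as TD learning does, whereas the dHDP critic credits the later one.

\section{Main Results}

Throughout, $c$ denotes a universal constant that may change from line to line. For a trial run with weights $\|w\|\le1$, define
\begin{equation}
\begin{aligned}
e(k)&=w^\top\phi(k)-V(k)=D(k)-M(k),\\
a(k)&=w^{*\top}\phi(k)-V(k).
\end{aligned}
\end{equation}
Both vanish at $T+1$, and $e(k)-a(k)=(w-w^*)^\top\phi(k)$. We write $e_j,a_j,M_j,D_j,\phi_j$ for the values at $\tau_j$.

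A \emph{block} of level $l\in\{0,\dots,L-1\}$ is a pair of indices $(i,i')=(p2^l,(p+1)2^l)$ in $[0,n]$. There are $2n-1$ blocks. Put
\begin{equation}
S=\sum_{\text{blocks}}(e_{i'}-e_i)^2,\qquad Q=\sum_{j=0}^{n-1}(M_{j+1}-M_j)^2 .
\end{equation}
The martingale $M$ is bounded, so optional stopping applies at all stopping times. In particular $\E Q=\sigma^2$.

\textbf{Theorem 1}: Let Assumptions 1 and 2 hold, and let $6\epsilon\le b\le1/8$. Then the critic (\ref{trigger})--(\ref{update}) has the following properties.
\begin{itemize}
\item[1.] For every $K\ge1$,
\begin{equation}\label{main}
\big(\E\,\Err(\bar w)^2\big)^{1/2}\le2\bar\rho+c\log\frac1b\,\Big(b+\frac{\sigma\epsilon}{b}+\frac1{b\sqrt K}\Big).
\end{equation}
\item[2.] Each trial has at most $cb^{-2}\log(1/b)$ events. If $K\ge b^{-4}$, the expected number of events, averaged over the $K$ trials, is at most $c(\sigma^2/b^2+\log(1/b))$.
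\end{itemize}
In particular, if $b=\max\{K^{-1/4},\sqrt{\sigma\epsilon},6\epsilon\}\le1/8$, the bound in (\ref{main}) is at most $2\bar\rho+cb\log(1/b)$.

\begin{IEEEproof}
Steps 1--3 concern one trial, conditionally on the earlier trials. Note that $|e(k)|\le2+\epsilon\le3$.

\emph{Step 1: The number of events.} Since $D=e+M$,
\begin{equation}\label{energy}
\sum_j\delta_j^2\le2S+2Q.
\end{equation}
At least $N-2$ of the $\delta_j$ have $|\delta_j|\ge b$. Hence
\begin{equation}\label{count}
\E N\le2+2(\E S+\sigma^2)/b^2 .
\end{equation}

Let $\Omega_0=\{\tau_{n-1}<T\}$, on which the allowance of events runs out. On $\Omega_0$ we have $\sum_j\delta_j^2\ge(n-1)b^2\ge24m$. Thus $S\ge6m$ or $Q\ge6m$.

To bound the tail of $Q$, fix an integer $p\ge0$. Each term of $Q$ is at most $4$, so the first partial sum that reaches $6p$ is less than $6p+4$. The remaining terms have a sum with conditional mean at most $1$. That sum exceeds $2$ with conditional probability at most $1/2$. Therefore $\PP(Q\ge6p+6)\le\frac12\PP(Q\ge6p)$, and $\PP(Q\ge6m)\le2^{-m}\le b^2$. Markov's inequality for $S$ now gives
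\begin{equation}\label{cap}
\PP(\Omega_0)\le\E S+b^2 .
\end{equation}

\emph{Step 2: The error at all instants.} Each index interval $[j,n]$ splits into blocks of distinct levels, and $e_n=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{chain}
\max_j|e_j|\le\sqrt{LS}.
\end{equation}

Fix $k$, and work on the $\F_k$-measurable set $\{k\le\min(\tau_{n-1},T)\}$. Let $\tau$ be the first event instant with $\tau\ge k$. Then $\tau\le T$. If $\tau>k$, both $D(k)$ and $D(\tau-1)$ lie within $b$ of the value of $D$ at the preceding event. In either case $|D(k)-D(\tau)|\le2b+\rho$. Since $M(k)=\E[M(\tau)\mid\F_k]$,
\begin{equation}\label{key}
e(k)=\E\big[D(k)-D(\tau)+e(\tau)\,\big|\,\F_k\big].
\end{equation}
It follows that $|e(k)|\le\E[2b+\rho+\sqrt{LS}\mid\F_k]$.

Apply Doob's $L^2$ maximal inequality to this last martingale. Instants with $\tau_{n-1}<k\le T$ occur only on $\Omega_0$, and there we use $|e(k)|\le3$. With (\ref{cap}) we get
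\begin{align}
\Err(w)&\le2\big(2b+\bar\rho+\sqrt{L\,\E S}\big)+3\sqrt{\E S+b^2}\notag\\
&\le2\bar\rho+7b+5\sqrt{L\,\E S}. \label{unif}
\end{align}

\emph{Step 3: The mean and the size of the update.} Regrouping (\ref{g}) gives $g=\sum_{\text{blocks}}\phi_i(D_{i'}-D_i)$. The factor $(w-w^*)^\top\phi_i=e_i-a_i$ is bounded and known at $\tau_i$. The increments of $M$ therefore contribute zero mean, and
\[
\E(w-w^*)^\top g=\E\sum_{\text{blocks}}(e_i-a_i)(e_{i'}-e_i).
\]
We have
\[
e_i(e_{i'}-e_i)=\tfrac12(e_{i'}^2-e_i^2)-\tfrac12(e_{i'}-e_i)^2 .
\]
On each level the first term on the right sums to $-e_0^2/2\le0$. Also $-a_i(e_{i'}-e_i)\le a_i^2+\frac14(e_{i'}-e_i)^2$.

We have $a_i=0$ unless $i<N$, and at most $\sum_l\lceil N/2^l\rceil\le2N+L$ blocks start at such an index. Thus
\[
\E(w-w^*)^\top g\le-\tfrac14\E S+\epsilon^2(2\E N+L).
\]
Insert (\ref{count}) and use $4\epsilon^2/b^2\le1/8$ to obtain
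\begin{equation}\label{drift}
\begin{gathered}
\E(w-w^*)^\top g\le-\tfrac18\E S+\beta,\\
\beta=(L+4)\epsilon^2+4\sigma^2\epsilon^2/b^2 .
\end{gathered}
\end{equation}

Next write
\[
g=\sum_jz_j(M_{j+1}-M_j)+\sum_{\text{blocks}}\phi_i(e_{i'}-e_i).
\]
The first sum has orthogonal terms and $\|z_j\|\le L$. The second has squared norm at most $2nS$. Hence
\begin{equation}\label{second}
\E\|g\|^2\le2L^2+4n\,\E S .
\end{equation}

\emph{Step 4: The Lyapunov function.} Consider $\|w_t-w^*\|^2$, which starts at a value at most $1$ and is not increased by $\Pi$. By (\ref{drift}), (\ref{second}) and $4n\alpha\le1/8$, its expected first difference is at most
\[
\alpha\big(-\tfrac18\E S_t+2\beta+2\alpha L^2\big).
\]
Summing over $t$ shows that $\bar S=K^{-1}\sum_t\E S_t$ satisfies
\begin{align}
\bar S&\le\frac8{\alpha K}+16\beta+16\alpha L^2\notag\\
&\le c\Big(\frac{L}{b^2K}+Lb^2+\frac{\sigma^2\epsilon^2}{b^2}\Big). \label{Sbar}
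\end{align}
The function $\Err$ is convex. So (\ref{unif}) and Minkowski's inequality give
\[
\big(\E\,\Err(\bar w)^2\big)^{1/2}\le2\bar\rho+7b+5\sqrt{L\bar S},
\]
which proves (\ref{main}). Part 2 follows from $N\le n$, (\ref{count}) and (\ref{Sbar}).
\end{IEEEproof}

\textbf{Remark 1}: A concern expressed in \cite{Zhao} is that value-based conditions fire falsely when the critic is inaccurate. Inequality (\ref{energy}) shows why this is harmless here. Events caused by real news about the total cost are charged to $Q$, whose mean is $\sigma^2$ however long the trial lasts. Events caused by the critic's own error are charged to $S$, which is the quantity that drives the weights toward $w^*$.

The term $\bar\rho$ arises because $D$ may cross its threshold by a large jump. We would then like to learn from the instant just before the jump. That instant is not a stopping time, so using it introduces a selection bias. We control the bias by averaging over many definitions of a large jump. Let
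\[
q=\lfloor\tfrac12\log_2(1/b)\rfloor,\qquad \mathcal J=\{2b,4b,\dots,2^qb\},
\]
and let $\chi(\delta)$ be the fraction of $J\in\mathcal J$ with $J<|\delta|$. Call an index $j$ \emph{regular} if $j\le n-2$ and $\tau_j<T$. Define
\begin{equation}
g'=\frac1{16L}\sum_{j\ \text{regular}}\chi(\delta_j)\,\delta_j\,\big[\phi(\tau_{j+1}-1)-\phi(\tau_j)\big].
\end{equation}

\textbf{Theorem 2}: Let Assumptions 1 and 2 hold, and let $b\le1/8$, $\epsilon\le b^2$ and $K\ge b^{-4}$. Replace $g$ by $g+g'$ in (\ref{update}). Then, whatever the sizes of the steps,
\begin{equation}\label{jumps}
\big(\E\,\Err(\bar w)^2\big)^{1/2}\le c\,\big(\log(1/b)\big)^{-1/4}.
\end{equation}

\begin{IEEEproof}
We have $6\epsilon\le b$, so the one-trial estimates in Steps 1--3 remain valid. Also $L\ge15$, $q\ge1$, $q$ is of order $L$, and $2b\le J\le\sqrt b$ for all $J\in\mathcal J$. For regular $j$ put
\[
X_j(k)=M(k)-M_j,\qquad X_j^-=X_j(\tau_{j+1}-1).
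\]
Terms with a nonregular index are taken to be zero below. Whether $j$ is regular is known at $\tau_j$. Define
\[
S'=\sum_j\big((|X_j^-|-\sqrt b)^+\big)^2 .
\]

\emph{Step 1: The instant before an event.} Fix $J\in\mathcal J$. Let $\psi(x)=\operatorname{sgn}(x)(|x|-J)^+$ and $\psi_j=\psi(X_j^-)$. The sum
\[
\sum_{k=\tau_j}^{\tau_{j+1}-1}\psi(X_j(k))\,\big(M(k+1)-M(k)\big)
\]
is a bounded predictable transform of an $L^2$-bounded martingale, so its mean is zero. The function $\psi^2/2$ is convex with derivative $\psi$. Hence all terms except the last add up to at most $\psi_j^2/2$. The last term is $\psi_j(M_{j+1}-M_j-X_j^-)$, and $\psi_jX_j^-=\psi_j^2+J|\psi_j|$. It follows that
\begin{equation}\label{pre}
\E\,\psi_j(M_{j+1}-M_j)\ge\E\big[\tfrac12\psi_j^2+J|\psi_j|\big].
\end{equation}

\emph{Step 2: The added update.} Let
\[
y_j=(w-w^*)^\top[\phi(\tau_{j+1}-1)-\phi(\tau_j)].
\]
This is an increment of $D-M-a$. Thus $|y_j+X_j^-|\le b+2\epsilon\le J$, and so $|y_j+\psi_j|\le2J$. With $\one_j=\one\{|\delta_j|>J\}$ we obtain
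\[
y_j\delta_j\one_j\le-\psi_j\delta_j+J|\psi_j|+2J|\delta_j|\one_j .
\]
Substitute $\delta_j=(M_{j+1}-M_j)+(e_{j+1}-e_j)$ in the first term on the right. By (\ref{pre}) and Young's inequality,
\[
\E\,y_j\delta_j\one_j\le\E\big[-\tfrac14\psi_j^2+(e_{j+1}-e_j)^2+2J|\delta_j|\one_j\big].
\]

Now sum over $j$ and average over $J$. The elements of $\mathcal J$ below $|\delta_j|$ add up to at most $2|\delta_j|$. So the last term contributes at most $(4/q)\E\sum_j\delta_j^2$. Using (\ref{energy}),
\begin{equation}\label{drift2}
\E(w-w^*)^\top g'\le\frac1{16L}\Big(-\tfrac14\E S'+9\,\E S+\frac8q\Big).
\end{equation}
Moreover $\|g'\|^2\le n\sum_j\delta_j^2/(64L^2)$. Together with (\ref{energy}) and (\ref{second}), this gives
\[
\E\|g+g'\|^2\le4L^2+9n\,\E S+n/L^2 .
\]

Combine this with (\ref{drift}), (\ref{drift2}), $L\ge15$ and $9n\alpha=1/16$. The expected first difference of $\|w_t-w^*\|^2$ is at most
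\[
\alpha\Big(-\frac{\E S_t}{16}-\frac{\E S'_t}{32L}+2\beta+\frac1{Lq}+4\alpha L^2+\frac1{L^2}\Big).
\]
Summing over $t$ and using $\epsilon\le b^2$ and $K\ge b^{-4}$, we find
\begin{equation}\label{avg2}
\frac1K\sum_t\E\,(LS_t+S'_t)\le c\,(L^2b^2+1/L)\le c/L .
\end{equation}

\emph{Step 3: The error at all instants.} Put $\lambda=\sqrt b+L^{-1/4}$ and $\Omega_1=\{\max_j|X_j^-|>\lambda\}$. Markov's inequality gives $\PP(\Omega_1)\le L^{1/2}\E S'$.

Suppose that $j$ is regular, $\tau_j\le k<\tau_{j+1}$ and $X_j(k)>\lambda$. Let $\kappa$ be the first instant after $k$ at which $X_j\le\lambda$ or $\tau_{j+1}$ is reached. If $X_j(\kappa)>\lambda$, then $\kappa=\tau_{j+1}$ and $X_j^->\lambda$. Since $|X_j|\le2$,
\[
X_j(k)-\lambda=\E[X_j(\kappa)-\lambda\mid\F_k]\le2\,\PP(\Omega_1\mid\F_k).
\]
The same argument applies to $-X_j$. On this interval $|e(k)|\le|e_j|+b+|X_j(k)|$.

Every $k\le\min(\tau_{n-1},T)$ lies in such an interval or is an event instant. Hence (\ref{cap}), (\ref{chain}) and Doob's inequality give
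\begin{align*}
\Err(w)\le{}&\sqrt{L\,\E S}+b+\lambda\\
&+4L^{1/4}\sqrt{\E S'}+3\sqrt{\E S+b^2}.
\end{align*}
Convexity of $\Err$ and (\ref{avg2}) prove (\ref{jumps}).
\end{IEEEproof}

\textbf{Remark 2}: By Theorem 2, any prescribed accuracy is attained with a number of trials, a number of events and a tolerance $\epsilon$ that depend on that accuracy alone. The numbers are exponentially large, so the quantitatively useful bound is that of Theorem 1.

We next compare with other learners. Call a sampling rule \emph{cost-blind} if it selects its instants from the features and independent random numbers, without using the costs. Periodic sampling and state thresholds are examples. Call a deterministic learner \emph{affine} if, for fixed feature paths, its final weights are an affine function of the observed costs. Examples are unprojected TD($\lambda$), least-squares TD, ridge regression on returns, and the critic of \cite{Zhao} under a fixed actor. They remain affine under any deterministic step sizes and triggers that do not use the costs.

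\textbf{Theorem 3}: Fix $K\ge1$ and $\rho_0>0$. Each statement below refers to problems that satisfy Assumptions 1 and 2 with $\bar\rho\le\rho_0$, and $\hat w$ is the learner's output after $K$ trials.
\begin{itemize}
\item[1.] Fix a budget $B$, and let $d$ be sufficiently large. Suppose a learner sees all costs, but sees the features only at up to $B$ instants chosen by a cost-blind rule. Then $\E\,\Err(\hat w)\ge1/3$ on some deterministic problem with $\epsilon=0$.
\item[2.] Let $0<\epsilon\le1/2$ and $d\ge8/\epsilon^2$. Every affine learner, even one that uses all samples, has $\Err(\hat w)\ge1/2$ on some deterministic problem.
\item[3.] Every learner has $\E\,\Err(\hat w)^2\ge1/(128\sqrt K)$ on some problem with $\epsilon=0$ and $d=\lceil\sqrt K\rceil$.
\end{itemize}

\begin{IEEEproof}
Parts 1 and 2 use a common construction. Take unit vectors $v_1,\dots,v_p$, numbers $|F_i|\le2$ and an integer $H\ge3/\rho_0$. A trial consists of $p$ excursions. In excursion $i$, a scalar $\lambda$ moves from $0$ to $1$ and back in steps of $1/H$, while $\phi=\lambda v_i$ and $V=\lambda F_i$.

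Let the state be $(k,\phi(k))$. Set $r(k)=V(k)-V(k+1)$ for $k<T$, and $r(T)=0$. Then $T=2Hp$, $G=0$ and $\rho\le\rho_0$, and $V$ is the cost-to-go. Assumption 2 holds whenever $|F_i-w^{*\top}v_i|\le\epsilon$ for all $i$ and some $\|w^*\|\le1$. Write $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors.

\emph{Part 1.} Choose signs $s\in\{\pm1\}^d$ and an index $I\in\{1,\dots,d\}$ uniformly and independently. Let $v_i=s_i\mathbf e_i$, $F_i=\one\{i=I\}$ and $w^*=s_I\mathbf e_I$. The costs depend only on $I$.

Condition on the random numbers of the learner and the sampling rule. The record $Y$ of sampled instants and features is then a function of $s$. Each sample is described by a trial, an instant and a sign, so $Y$ takes at most $(2K(T+1)+1)^B$ values. Since the signs are independent, their mutual informations with $Y$ add up to at most
\[
B\log\big(2K(2Hd+1)+1\big)=o(d).
\]
By Fano's inequality, any guess of $s_I$ from $(Y,I)$ is wrong with probability at least $1/2-o(1)$. If the sign of $\hat w_I$ is wrong, the error at the peak of excursion $I$ is at least $1$. Averaging over $(s,I)$ proves the claim.

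\emph{Part 2.} We adapt the classical lower bound for projection constants \cite{Grunbaum}. Let the $v_i$ run through $\mathcal V=\{\pm d^{-1/2}\}^d$, and regard $F$ as a function on $\mathcal V$. The costs are linear in $F$. Hence $\hat w=w_0+\sum_vF(v)\xi_v$ for some vectors $w_0$ and $\xi_v$.

Let $\eta$ be the largest error over the compact set of admissible $F$. We may assume $\eta\le1$. Since $-F$ is admissible whenever $F$ is,
\begin{equation}\label{aff}
\Big|\sum_vF(v)\,u^\top\xi_v-F(u)\Big|\le\eta\qquad(u\in\mathcal V).
\end{equation}
First take $F(v)=u^\top v$ and average (\ref{aff}) over $u$. The mean of $uu^\top$ is $1/d$ times the identity, so
\[
\sum_v\|\xi_v\|\ge\sum_vv^\top\xi_v\ge d(1-\eta).
\]
Next take $F(v)=\epsilon\operatorname{sgn}(u^\top\xi_v)$, which is admissible with $w^*=0$. Then (\ref{aff}) gives $\epsilon\sum_v|u^\top\xi_v|\le\eta+\epsilon$. By Khintchine's inequality \cite{Szarek}, the mean of $|u^\top\xi|$ over $u\in\mathcal V$ is at least $\|\xi\|/\sqrt{2d}$. Therefore
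\[
\eta+\epsilon\ge\epsilon\sqrt{d/2}\,(1-\eta)\ge2(1-\eta),
\]
and $\eta\ge1/2$.

\emph{Part 3.} This is the standard hypercube argument for regression. Let $T=0$, and let $\phi(0)$ be uniform on the coordinate vectors. Given $\phi(0)=\mathbf e_i$, let $G=\pm1$ have mean $\mu s_i$. Here $\mu=1/(4\sqrt d)$ and $s$ is uniform on $\{\pm1\}^d$, so $w^*=\mu s$.

Changing one sign changes the law of the $K$ trials by a relative entropy of
\[
\frac Kd\,\mu\log\frac{1+\mu}{1-\mu}\le\frac{3K\mu^2}d\le\frac3{16}.
\]
By Pinsker's inequality the total variation distance is less than $1/2$. Each sign is therefore estimated wrongly with probability at least $1/4$. The mean of $\Err(\hat w)^2$ is at least $\mu^2/4\ge1/(128\sqrt K)$.
\end{IEEEproof}

\textbf{Remark 3}: The problems in parts 1 and 2 use costs of both signs and have $\sigma=0$. On them, Theorem 1 gives error $2\rho_0+cb\log(1/b)$ for any $b\in[6\epsilon,1/8]$ and $K=\lceil b^{-4}\rceil$, with at most $nK$ events whatever $d$ is. Part 3 shows that Theorem 1 is optimal up to a logarithm when $\epsilon=0$ and $\bar\rho\le K^{-1/4}$.

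Finally, we use the critic to decide when to act. Suppose that at any $k\le T$ the controller may end the trial at an observed price $h(k)$, for example by resetting the plant. It must do so by time $T$. Assume that $T<\infty$ almost surely and that
\[
Z(k)=C(k)+h(k)
\]
satisfies $|Z(k)|\le1$. Let $J^*$ be the infimum of $\E Z(\nu)$ over all stopping times $\nu\le T$.

Fix a number $R$ of rounds, and put $s=2/(R+1)$ and $\theta_p=2-ps$. Start from $\nu_0=T$. In round $p=0,\dots,R-1$, train a critic $\bar w_p$ on $K$ fresh trials that end at $\nu_p$ with terminal cost $h(\nu_p)$. Then set
\begin{equation}\label{actor}
\nu_{p+1}=\min\big(\nu_p,\ \inf\{k:\bar w_p^\top\phi(k)-h(k)\ge\theta_{p+1}\}\big).
\end{equation}
The largest predicted savings are thus accepted first, much as in the largest-remaining-index algorithm for bandits \cite{Varaiya}.

\textbf{Theorem 4}: Suppose that, almost surely, Assumption 2 holds with the same $\epsilon$ for each of the rules $\nu_0,\dots,\nu_{R-1}$. The ideal weights may differ between rules. Use the critic and parameter conditions of Theorem 1 or of Theorem 2. Let $\eta$ be the corresponding bound, that is, (\ref{main}) with $\sigma=1$ or (\ref{jumps}). Then, in expectation over the training and a fresh trial,
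\begin{equation}
\E Z(\nu_R)-J^*\le\frac2{R+1}+3R\eta .
\end{equation}
For $\eta\le1$ and $R=\lfloor\eta^{-1/2}\rfloor$, the right side is at most $5\sqrt\eta$.

\begin{IEEEproof}
Condition on the trained weights and consider a fresh trial. Let $U(k)$ be the essential infimum of $\E[Z(\nu)\mid\F_k]$ over stopping times $k\le\nu\le T$. We use the following standard facts for bounded $Z$ \cite[Ch.~VI]{Neveu}. We have $U\le Z$, $U(T)=Z(T)$ and $\E U(0)=J^*$. From time $k$ on, $U$ is a martingale until the first instant $\nu^*(k)\ge k$ at which $U=Z$.

In this proof the superscript $p$ denotes the round. Define
\begin{gather*}
M^p(k)=\E[Z(\nu_p)\mid\F_k],\quad D^p(k)=C(k)+\bar w_p^\top\phi(k),\\
\Delta_p=\max_{k\le\nu_p}|D^p(k)-M^p(k)|,\\
Y_p=\big(Z(\nu_p)-U(\nu_p)-s\big)^+ .
\end{gather*}
Then $Y_0=0$. Set $\Delta_{-1}=0$. We claim that, for $0\le p\le R$, on $\{k\le\nu_p\}$,
\begin{equation}\label{claim}
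M^p(k)-U(k)\le\theta_p+\E[2\Delta_{p-1}+Y_p\mid\F_k].
\end{equation}
For $p=0$ this holds because $\theta_0=2$.

Let $p\ge1$. If $\nu_p=\nu_{p-1}$, then $Z(\nu_p)=M^{p-1}(\nu_p)$. Otherwise (\ref{actor}) gives $Z(\nu_p)\le D^{p-1}(\nu_p)$. In both cases $Z(\nu_p)\le M^{p-1}(\nu_p)+\Delta_{p-1}$. Hence, on $\{k<\nu_p\}$,
\begin{align}
M^p(k)&\le M^{p-1}(k)+\E[\Delta_{p-1}\mid\F_k]\notag\\
&\le D^{p-1}(k)+2\E[\Delta_{p-1}\mid\F_k]\notag\\
&\le Z(k)+\theta_p+2\E[\Delta_{p-1}\mid\F_k]. \label{gain}
\end{align}
The last inequality holds because the rule has not yet stopped.

Now put $\kappa=\min(\nu^*(k),\nu_p)$. By optional stopping,
\[
M^p(k)-U(k)=\E[M^p(\kappa)-U(\kappa)\mid\F_k].
\]
If $\kappa<\nu_p$, then $U(\kappa)=Z(\kappa)$ and (\ref{gain}) applies at $\kappa$. If $\kappa=\nu_p$, the integrand is at most $s+Y_p\le\theta_p+Y_p$. This proves (\ref{claim}).

The set $\{\nu_{p+1}<\nu_p\}$ belongs to $\F_{\nu_{p+1}}$. On it,
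\[
Z(\nu_{p+1})\le M^p(\nu_{p+1})+\Delta_p-\theta_{p+1}.
\]
Since $\theta_p-\theta_{p+1}=s$, inequality (\ref{claim}) gives on this set
\[
Y_{p+1}\le\Delta_p+\E[2\Delta_{p-1}+Y_p\mid\F_{\nu_{p+1}}].
\]
Off this set $Y_{p+1}=Y_p$. Consequently
\[
\E Y_{p+1}\le\E Y_p+\E\Delta_p+2\E\Delta_{p-1}.
\]
Sum over $p$, and apply (\ref{claim}) with $p=R$, $k=0$ and $\theta_R=s$. We obtain
\[
\E Z(\nu_R)-J^*\le s+3\sum_{p<R}\E\Delta_p .
\]

Given the earlier rounds, the trials of round $p$ are independent and identically distributed, and they satisfy Assumptions 1 and 2. Ending a trial early does not increase $\rho$. Averaging over the training therefore gives $\E\Delta_p\le\eta$, which completes the proof.
\end{IEEEproof}

\textbf{Remark 4}: The bounds of \cite{TVR99} for optimal stopping with linear approximation deteriorate with the effective horizon. They need only the optimal continuation value to be well approximated, whereas Theorem 4 needs this for every rule evaluated. Policy iteration for stopping is studied in \cite{Kolodko}. The expansion of \cite{Goldberg} has a horizon-free error for bounded costs, but it is evaluated by nested simulation. Theorem 4 uses only trials run from the initial distribution.

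\section{An Illustrative Example}

The following example can be worked out by hand. The critic has one feature, a measurement of a scalar state. During a transient the feature falls from $1$ to $0$ in $H_1$ equal steps, each with cost $1/H_1$. The plant then rests for $H_2$ steps at no cost, while sensor ripple makes the feature alternate between $\epsilon$ and $-\epsilon$. Assumptions 1 and 2 hold with $w^*=1$. Also $\sigma=0$ and $\bar\rho\le2/H_1+2\epsilon$.

In the resting phase, time-driven TD learning with a rate $l_c\in(0,1]$ gives
\[
w(k+1)=(1-2l_c\epsilon^2)\,w(k).
\]
The dHDP critic gives
\[
w(k+1)=(1-l_c\epsilon^2)\,w(k)-l_c\epsilon^2\,w(k-1).
\]
Both recursions tend to zero for $0<\epsilon<1$. Regression on complete returns gives a weight of at most $H_1/(H_2\epsilon^2)$. As $H_2\to\infty$, all three critics therefore forget the transient, and their error at its start tends to $1$.

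A state threshold proportional to the measured state, as in \cite{Zhao}, does not prevent this. If its proportionality constant is below one, it fires at every step of the ripple.

Now take $\epsilon\le1/48$ and use (\ref{trigger}) with $b=6\epsilon$. The forecast $D$ varies by at most $2\epsilon$ in the resting phase. That phase therefore contains at most one threshold crossing, in addition to the terminal event. For $K\ge(6\epsilon)^{-4}$, Theorem 1 gives
\[
\Err(\bar w)\le4/H_1+c\,\epsilon\log(1/\epsilon)
\]
for every $H_2$.

\section{Conclusion}

For bounded-cost trials under a fixed actor, and with bounded features and ideal weights, a critic triggered by its accumulated Bellman error is accurate along whole trajectories, however long they are. Its statistical rate is optimal up to a logarithm when single steps are small and the approximation is exact. A slower horizon-free rate holds for arbitrary steps. Neither a bounded number of state-triggered samples nor an affine learning rule can give such a guarantee. When each evaluated rule is approximable, the same critic also leads to nearly optimal stopping.

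We have not shown that the term $\sqrt{\sigma\epsilon}$ or the rate in Theorem 2 is optimal. Training a general actor that changes the dynamics, and the closed-loop stability of such a scheme, are outside the present results.

\end{document}
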